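# Simple decrease implies sufficient decrease in pattern search for objectives of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern search methods accept any step that lowers the objective. We show that they nevertheless obey a sufficient decrease condition. We assume finitely many search directions and step-length factors, a compact feasible level set, and a $C^\nu$ objective that has, at each point of that set and in each direction, a nonzero derivative of order between $1$ and $\nu$. Then every block of a fixed number of iterations either halves the step length $\Delta$ or lowers the objective by a fixed multiple of $\Delta^\nu$. For linearly constrained problems, rational or not, it follows that the step lengths tend to zero and that an $\eta$-stationary point is reached in $O(\eta^{-\nu})$ iterations. The constant in this bound is very large and depends on the dimension. If every success expands the step, or if polling is complete, every limit point is a Karush-Kuhn-Tucker point. For even $\nu\ge4$, no smaller complexity exponent holds for this class of methods in all dimensions.

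**Key words.** Pattern search, linear constraints, simple decrease, worst-case complexity.

**AMS subject classifications.** 90C56, 90C30, 65K05

## 1. Introduction

We study the pattern search methods of Lewis and Torczon [11] for the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax\le b, \tag{1.1}$$

where $x\in\mathbf R^n$, $A\in\mathbf R^{m\times n}$, and $b\in\mathbf R^m$. An equality is written as two inequalities, and $m=0$ is allowed.

These methods only compare values of $f$, so they cannot tell a useful step from one whose gain is negligible. Their analysis rests instead on the fact that the iterates lie on a lattice. This has a cost. In [11] the matrix $A$ must be rational, and the lattice argument shows only that a subsequence of the step lengths $\Delta_k$ tends to zero. To conclude that all limit points are stationary, one assumes that $\Delta_k\to0$. Counting lattice points gives a bound on the work whose exponent grows with $n$.

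We show that for a large class of objectives the method cannot keep making negligible gains. Say that $f$ has *type at most $\nu$* on a set if, at each point of the set and in each direction, one of the first $\nu$ directional derivatives is nonzero. Suppose $f$ is $C^\nu$ and has this property on a compact feasible level set, and the method uses finitely many directions and step-length factors. We prove that there are $N$ and $c>0$ such that, for every $k$,

$$\Delta_{k+N}\le\tfrac12\Delta_k\qquad\text{or}\qquad f(x_{k+N})\le f(x_k)-c\,\Delta_k^\nu. \tag{1.2}$$

Thus a block of $N$ iterations behaves like one iteration of a method that enforces sufficient decrease. The algorithm is unchanged and knows none of $N$, $c$, and $\nu$.

The hypothesis holds for some $\nu$ whenever $f$ is real analytic on $\mathbf R^n$ and is constant on no line that meets the level set. In particular, it holds for every unconstrained analytic problem with a compact level set. For such an $f$ that is a polynomial, $\nu$ can be taken to be the degree. On a coercive quartic, for instance, pattern search reaches an $\eta$-stationary point in $O(\eta^{-4})$ iterations in any fixed number of variables.

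The reason for (1.2) is that a method with finitely many moves must repeat them. The repetitions force some of the iterates to form a stencil for a divided difference of order $\nu$. If $f$ hardly changed over the block, its first $\nu$ derivatives in some direction would all be small.

Our constants come from repeated use of the pigeonhole principle and are far too large for practical estimates. The results concern limits and exponents.

## 2. Background

The lattice argument is due to Torczon [14], and [11] carries it over to linear constraints. Audet [1] showed by examples that this theory is tight for general objectives. Its rationality requirements cannot simply be dropped, and a $C^1$ objective can produce limit points with nonzero gradient. Dolan, Lewis, and Torczon [5] obtained rates along the unsuccessful iterations near a nondegenerate unconstrained minimizer.

Stronger global results have been obtained by changing the acceptance rule. May [13] and Lucidi, Sciandrone, and Tseng [12] enforce sufficient decrease. Vicente [15] proved that demanding a decrease of order $\Delta_k^2$ gives an $O(\eta^{-2})$ bound, and Gratton, Royer, Vicente, and Zhang [8] obtained such bounds with linear constraints. The survey [6] describes this theory. Audet et al. [2] obtain $\Delta_k\to0$ with simple decrease by excluding poll points near points already visited. We know of no published result that derives a quantitative decrease such as (1.2) from the unmodified rule.

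Several of our tools are borrowed.

- Proposition 6.1 adapts the cube lemma of Hilbert and Szemerédi (see [7]) to a group of affine maps.
- Proposition 6.2 is a relative of the Hermite-Genocchi formula for divided differences.
- Finite order of contact with lines is a standard hypothesis in harmonic analysis [4]. A related phenomenon, that chains of nearby lattice points cannot follow a paraboloid for long, appears in Bourgain's work on small divisors [3].
- An $O(\Delta_k)$ bound on stationarity at unsuccessful iterations was conjectured in [11]. Kolda, Lewis, and Torczon [10] proved such bounds for generating set search. We prove the version we need.

Section 3 defines the methods and Section 4 states the results. Section 5 collects what we need about a single poll. Section 6 proves the convergence results, and Section 7 gives a lower bound and two counterexamples. We conclude in Section 8. A fact about polyhedra is proved in Section 9.

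**Notation.** Norms are Euclidean, and the rows $a_i^T$ of $A$ are scaled to unit length. The feasible region is $\Omega$. The projection onto a closed convex set $C$ is $P_C$, and the polar of a cone $K$ is $K^\circ$. We write $g=\nabla f$, and $D^jf(x)[u_1,\dots,u_j]$ for the $j$th derivative as a multilinear form. As in [11], stationarity is measured by

$$q(x)=P_\Omega(x-g(x))-x.$$

For $x\in\Omega$ we have $\|q(x)\|\le\|g(x)\|$, and $q(x)=0$ exactly when $x$ is a Karush-Kuhn-Tucker (KKT) point. We abbreviate $f(x_k)$, $g(x_k)$, $q(x_k)$ to $f_k$, $g_k$, $q_k$.

## 3. Pattern search methods

### 3.1. The pattern

A method is built from three nonempty finite sets: directions $\mathcal D\subset\mathbf R^n\setminus\{0\}$, contraction factors $\Theta\subset(0,1)$, and expansion factors $\Lambda\subset[1,\infty)$. We put

$$d^*=\max_{d\in\mathcal D}\|d\|,\quad \theta_*=\min\Theta,\quad\theta^*=\max\Theta,\quad\lambda_*=\min\Lambda,\quad\lambda^*=\max\Lambda.$$

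For $x\in\Omega$ and $\varepsilon\ge0$, let $K(x,\varepsilon)$ be the cone generated by those $a_i$ with $b_i-a_i^Tx\le\varepsilon$. The empty set generates $\{0\}$. At iteration $k$ the method chooses a *core pattern* $\Gamma_k\subset\mathcal D$. It must contain a set of generators of $K^\circ(x_k,\varepsilon)$ for each $\varepsilon\in[0,\varepsilon^*]$, where $\varepsilon^*>0$ is fixed. A polyhedron has only finitely many such cones, so a suitable finite $\mathcal D$ exists for every real $A$.

### 3.2. The iteration

Let $x_0\in\Omega$ and $\Delta_0>0$. Each iteration has one of two outcomes.

- **Successful.** For some $d_k\in\mathcal D$, the point $x_{k+1}=x_k+\Delta_kd_k$ is feasible and $f_{k+1}<f_k$. Then $\Delta_{k+1}=\lambda_k\Delta_k$ with $\lambda_k\in\Lambda$.
- **Unsuccessful.** Here $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_k\Delta_k$ with $\theta_k\in\Theta$. This outcome is permitted only if no feasible point of $x_k+\Delta_k\Gamma_k$ has a value below $f_k$.

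All remaining choices are arbitrary. We call the method *expanding* if $\lambda_*>1$. We say that it *polls completely* if $f_{k+1}$ never exceeds the value at a feasible point of $x_k+\Delta_k\Gamma_k$. This is Hypothesis 5 of [11].

The class contains every method of [11] whose pattern columns are bounded (Hypothesis 4 there), since a bounded set of integer vectors is finite. We place no arithmetic condition on $A$, $\mathcal D$, $\Theta$, or $\Lambda$.

## 4. Convergence analysis

We state the results here and prove them in Sections 6 and 7. Fix an integer $\nu\ge2$.

**Hypothesis 0.** *The sequence $(x_k,\Delta_k)$ is generated as in Section 3.*

**Hypothesis 1.** *The set $L=\{x\in\Omega: f(x)\le f(x_0)\}$ is compact, and $f$ is $C^\nu$ on an open set containing $\Omega$.*

**Hypothesis 2.** *The objective has type at most $\nu$ on $L$. Equivalently,*

$$\sigma=\min_{x\in L,\ \|u\|=1}\ \max_{1\le j\le\nu}\ \bigl|D^jf(x)[u,\dots,u]\bigr|>0.$$

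We write $X$ for the compact convex set of points of $\Omega$ within distance $1$ of the convex hull of $L$. The following proposition indicates the scope of Hypothesis 2.

**Proposition 4.1.** *Let $S\subset\mathbf R^n$ be compact.*

1. *A polynomial of degree at most $\nu$ that is constant on no line meeting $S$ has type at most $\nu$ on $S$.*
2. *A real analytic function on $\mathbf R^n$ that is constant on no line meeting $S$ has finite type on $S$.*
3. *If $f\in C^{2n+1}(\mathbf R^n)$, then for almost every polynomial $p$ of degree at most $2n$, the function $f+p$ has type at most $2n$ on $\mathbf R^n$.*

When $\Omega=\mathbf R^n$ and $S=L$, the condition on lines is automatic, because such a line would lie in the compact set $L$.

Our main result is the following.

**Theorem 4.2.** *Under Hypotheses 0–2 there are an integer $N$ and a constant $c_{4.2}>0$ such that, for every $k\ge0$,*

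$$\Delta_{k+N}\le\tfrac12\Delta_k\qquad\text{or}\qquad f_{k+N}\le f_k-c_{4.2}\Delta_k^\nu.$$

**Theorem 4.3.** *Under Hypotheses 0–2, $\sum_k\Delta_k^\nu<\infty$. In particular $\Delta_k\to0$. Moreover, there is a constant $c_{4.3}$ such that for every $\eta\in(0,1]$, some $k\le c_{4.3}\eta^{-\nu}$ satisfies $\|q_k\|\le\eta$.*

The constants in these two theorems do not depend on the choices made during the run. They depend on $f$ only through a lower bound for $\sigma$, an upper bound for the diameter of $L$, and bounds and moduli of continuity for $Df,\dots,D^\nu f$ on $X$.

**Theorem 4.4.** *Assume Hypotheses 0–2, and suppose the method is expanding or polls completely. Then $\|q_k\|\to0$, so every limit point of $\{x_k\}$ is a KKT point. If $L$ contains only finitely many KKT points, then $\{x_k\}$ converges. For an expanding method, $\sum_k\|q_k\|^\nu<\infty$.*

Theorem 4.4 of [11] reaches the first conclusion for $C^1$ objectives. It assumes rational data, bounded patterns, complete polling, and $\Delta_k\to0$. For objectives of finite type, an expanding method needs only the finiteness required in Section 3.1.

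Some polynomials, such as indefinite quadratics, can be constant on lines that cross $\Omega$. Most of these are still covered.

**Theorem 4.5.** *In the space of homogeneous polynomials of degree $\nu$ there is a finite union $\mathcal E$ of hyperplanes, depending only on $\mathcal D,\Theta,\Lambda,\nu$, with the following property. If $f$ is a polynomial of degree $\nu$ whose leading form is not in $\mathcal E$, then Theorems 4.2–4.4 hold without Hypothesis 2.*

Finally, for even $\nu\ge4$ the exponent in Theorem 4.3 is the least one valid in all dimensions.

**Theorem 4.6.** *Let $\nu\ge4$ be even, $p\ge1$, and $n=2p+6$. Take $\Omega=[-1,1]^n$, $x_0=0$, $\Delta_0=1$, and*

$$\mathcal D=\{-2,\dots,2\}^n\setminus\{0\},\qquad\Theta=\{1/2\},\qquad\Lambda=\{1\}.$$

*There are a compact family of polynomials of degree $\nu$, each of type at most $\nu$ on $\Omega$, and a constant $c_{4.6}>0$ with the following property. For each sufficiently small $\eta>0$, some member of the family admits a run in which $\|q_k\|>\eta$ for all*

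$$k\le c_{4.6}\,\eta^{-\nu+\nu(\nu-2)/(p+\nu)}.$$

By compactness, a single constant $c_{4.3}$ serves for the whole family. The exponent in the lower bound tends to $\nu$ as $p\to\infty$.

## 5. Results from the standard theory

The first result is Proposition 10.3 of [11], applied to each of the finitely many subsets of $\mathcal D$. It does not involve rationality.

**Proposition 5.1.** *There is $c_{5.1}>0$, depending only on $\mathcal D$, such that if a cone $C$ is generated by $G\subset\mathcal D$ and $P_Cw\ne0$, then $w^Td\ge c_{5.1}\|P_Cw\|$ for some $d\in G$.*

The second says that a poll succeeds when the step is short compared with $\|q_k\|$; compare [10].

**Proposition 5.2.** *Under Hypotheses 0 and 1 there is $\kappa>0$ such that, whenever $\|q_k\|\ge\kappa\Delta_k$, some $d\in\Gamma_k$ satisfies*

$$x_k+\Delta_kd\in\Omega,\qquad f(x_k+\Delta_kd)\le f_k-\Delta_k\|q_k\|/\kappa.$$

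*In particular, $\|q_k\|<\kappa\Delta_k$ at every unsuccessful iteration.*

*Proof.* Let $M$ bound the norms of the gradient and the Hessian on $X$, and put $\varepsilon=d^*\Delta_k$. If $\|q_k\|\ge\kappa\Delta_k$, then $\varepsilon\le d^*\|q_k\|/\kappa\le d^*M/\kappa$. So for large $\kappa$ we have

$$\varepsilon\le\min(1,\varepsilon^*,r_{9.1}),\qquad c_{9.1}\varepsilon\le\|q_k\|/2,$$

where the constants are those of Proposition 9.1. That proposition gives $\|P_{K^\circ(x_k,\varepsilon)}(-g_k)\|\ge\|q_k\|/2$. By Proposition 5.1 there is $d\in\Gamma_k\cap K^\circ(x_k,\varepsilon)$ with $-g_k^Td\ge c_{5.1}\|q_k\|/2$.

A constraint with slack at most $\varepsilon$ has $a_i^Td\le0$. Every other constraint has slack greater than $\Delta_k\|d\|$. Hence $x_k+\Delta_kd$ is feasible, and it lies in $X$. Taylor's theorem gives

$$f(x_k+\Delta_kd)-f_k\le-\Delta_k\|q_k\|\left(\frac{c_{5.1}}2-\frac{M(d^*)^2}{2\kappa}\right).$$

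The factor in parentheses is at least $1/\kappa$ for large $\kappa$. ∎

## 6. Proofs of the convergence results

We record the state of the method as the affine map

$$\phi_k(y)=x_k+\Delta_ky.$$

Then $\phi_{k+1}=\phi_k\circ m_k$, where the *move* $m_k$ is $y\mapsto d_k+\lambda_ky$ after a success and $y\mapsto\theta_ky$ after a failure. There are $s=|\mathcal D||\Lambda|+|\Theta|\ge2$ possible moves.

If $i<l$ are successful iterations, then $f_l\le f_{i+1}<f_i$. Hence

$$x_i\ne x_l\quad\text{for distinct successful iterations } i,l. \tag{6.1}$$

Call a map $h(y)=v+\mu y$ *admissible* if $v\ne0$ and $\mu\ge1$. We write $h^1=h$ and let $h^0$ be the identity.

The first proposition finds a cube among the states of any block that contains many successes.

**Proposition 6.1.** *Let $\rho_0\in(0,1]$ and $J\ge1$. There are $N_0$ and a finite set $\mathcal H$ of admissible maps, depending only on $\rho_0,J,\mathcal D,\Theta,\Lambda$, with the following property. Let $N\ge N_0$, and let $I$ be a set of at least $\rho_0N$ successful iterations among $N$ consecutive iterations. Then there are $i\in I$ and $h_1,\dots,h_J\in\mathcal H$ such that*

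$$\phi_i\circ h_J^{e_J}\circ\dots\circ h_1^{e_1}\in\{\phi_l:l\in I\}\qquad\text{for all } e\in\{0,1\}^J.$$

*Proof.* Define $\rho_j=\rho_{j-1}/(16\,s^{2/\rho_{j-1}})$ and $N_0=4/\rho_J$. Let $\mathcal H$ consist of the admissible maps that are compositions of at most $2/\rho_J$ moves, or inverses of such compositions.

We construct sets $I=I_0\supset I_1\supset\dots\supset I_J$ with $|I_j|\ge\rho_jN$, and maps $h_j\in\mathcal H$, such that

$$\text{for each } i\in I_j \text{ there is } l\in I_{j-1}\text{ with }\phi_i\circ h_j=\phi_l. \tag{6.2}$$

Suppose $I_{j-1}$ is given, and write $\rho=\rho_{j-1}$. The gaps between consecutive elements of $I_{j-1}$ sum to less than $N$, so fewer than $\rho N/2$ of them exceed $2/\rho$. Therefore at least $\rho N/2-1\ge\rho N/4$ consecutive pairs have a gap of at most $2/\rho$.

Order each such pair as $(i,l)$ so that $\Delta_l\ge\Delta_i$; here $l$ may precede $i$. The map

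$$\phi_i^{-1}\circ\phi_l(y)=\frac{x_l-x_i}{\Delta_i}+\frac{\Delta_l}{\Delta_i}\,y$$

is admissible by (6.1). It is a composition of at most $2/\rho$ moves or the inverse of one, and there are at most $4s^{2/\rho}$ such maps. So one map $h_j\in\mathcal H$ is shared by at least $\rho_jN$ pairs.

Let $I_j$ be the set of first entries of these pairs. The first entries are distinct, because $i$ and $h_j$ determine $x_l$, which determines $l$ by (6.1). This completes the construction.

Now take any $i\in I_J$. By (6.2) and the inclusion $I_J\subset I_{J-1}$, the map $\phi_i\circ h_J^{e_J}$ is the state at an index in $I_{J-1}$. Repeating this for $J-1,\dots,1$ proves the claim. ∎

Next we turn a cube into a divided difference. Given admissible maps $h_j(y)=v_j+\mu_jy$, $1\le j\le\nu$, define for $t>0$

$$G_0(x,t)=f(x),\qquad G_j(x,t)=\frac{G_{j-1}(x+tv_j,\ \mu_jt)-G_{j-1}(x,t)}{t}.$$

For $e\in\{0,1\}^j$ put $p_e=h_j^{e_j}\circ\dots\circ h_1^{e_1}(0)$.

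**Proposition 6.2.** *Let $1\le j\le\nu$, and let $f$ be $C^j$ near the convex hull of the points $x+tp_e$, $e\in\{0,1\}^j$.*

*(i) There are weights $\alpha_e$, independent of $f$, $x$, and $t$, with $|\alpha_e|\le1$ and $\sum_e\alpha_e=0$, such that*

$$t^jG_j(x,t)=\sum_e\alpha_e\,f(x+tp_e).$$

*(ii) We have*

$$G_j(x,t)=\int_{[0,1]^j}D^jf(x+ty_j)[\xi_1,\dots,\xi_j]\,d\tau,$$

*where $y_j$ and $\xi_1,\dots,\xi_j$ depend only on $\tau$ and the maps. The point $y_j$ lies in the convex hull of the $p_e$. Each $\xi_l$ is $v_l$ plus a nonnegative combination of $v_1,\dots,v_{l-1}$.*

*Proof.* For $j=0$ the formula in (i) holds with the single point $0$ and weight $1$. If it holds for $j-1$, then

$$t^jG_j(x,t)=\sum_{e\in\{0,1\}^{j-1}}\alpha_e\Bigl(\mu_j^{1-j}f\bigl(x+th_j(p_e)\bigr)-f(x+tp_e)\Bigr).$$

Since $\mu_j\ge1$, the new weights are again at most $1$ in magnitude. They sum to zero because $G_j=0$ for constant $f$ when $j\ge1$.

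For (ii), set $y_0=0$ and

$$\xi_l=h_l(y_{l-1})-y_{l-1}=v_l+(\mu_l-1)y_{l-1},\qquad y_l=y_{l-1}+\tau_l\xi_l.$$

By induction, $y_l$ is a nonnegative combination of $v_1,\dots,v_l$, which gives the claim about $\xi_l$. Also $y_l$ lies between $y_{l-1}$ and $h_l(y_{l-1})$. Since $h_l$ is affine, this gives the claim about the convex hull.

The integral formula is trivial for $j=0$. If it holds for $j-1$, then $G_j(x,t)$ is the integral over $[0,1]^{j-1}$ of

$$\frac1t\Bigl(D^{j-1}f\bigl(x+th_j(y_{j-1})\bigr)-D^{j-1}f(x+ty_{j-1})\Bigr)[\xi_1,\dots,\xi_{j-1}].$$

The two base points differ by $t\xi_j$. The fundamental theorem of calculus now gives the formula for $j$. ∎

### 6.1. The proof of Theorem 4.2

We first fix the constants. Choose $\rho\in(0,1)$ so small that $\gamma=(\lambda^*)^\rho(\theta^*)^{1-\rho}<1$. By uniform continuity there is $\delta\in(0,1]$ such that

$$\bigl|D^jf(z)[u_1,\dots,u_j]-D^jf(x)[u,\dots,u]\bigr|\le\sigma/2 \tag{6.3}$$

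whenever $1\le j\le\nu$, the points $x,z\in X$ satisfy $\|z-x\|\le\delta$, and $u,u_1,\dots,u_j$ are unit vectors with $\|u_l-u\|\le\delta$.

Partition $L$ into $P$ pieces and the unit sphere into $Q$ pieces, all of diameter at most $\delta$. Take $N_0$ and $\mathcal H$ from Proposition 6.1 with $\rho_0=\rho/P$ and $J=\nu Q$. Fix $N\ge N_0$ with $\gamma^N\le1/2$, and let $v_*=\min_{h\in\mathcal H}\|h(0)\|>0$.

Consider iterations $k,\dots,k+N-1$. If fewer than $\rho N$ of them are successful, then $\Delta_{k+N}\le\gamma^N\Delta_k\le\Delta_k/2$, which is the first alternative.

Otherwise there is a set $I$ of at least $\rho_0N$ successful iterations in the block whose iterates lie in one piece of $L$. Proposition 6.1 supplies $i\in I$ and $J$ maps. For at least $\nu$ of these maps, the unit vectors $h(0)/\|h(0)\|$ lie in one piece of the sphere. Keep $\nu$ such maps in their original order, and discard the others by setting their exponents to zero. Rename the retained maps $h_l(y)=v_l+\mu_ly$, $1\le l\le\nu$. Every point $x_i+\Delta_ip_e$ is then an iterate with index in $I$.

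Put $u=v_1/\|v_1\|$. By Hypothesis 2 there are $j\in\{1,\dots,\nu\}$ and a sign $\omega=\pm1$ with

$$\omega\,D^jf(x_i)[u,\dots,u]\ge\sigma.$$

Let $z$ be in the convex hull of the points $x_i+\Delta_ip_e$. Then $z\in X$ and $\|z-x_i\|\le\delta$. By (6.3), for any indices $l_1,\dots,l_j$,

$$\omega\,D^jf(z)[v_{l_1},\dots,v_{l_j}]\ge\frac\sigma2\|v_{l_1}\|\cdots\|v_{l_j}\|>0.$$

Expand the integrand in Proposition 6.2(ii) by multilinearity. All coefficients are nonnegative, and the term $[v_1,\dots,v_j]$ has coefficient $1$. Hence

$$|G_j(x_i,\Delta_i)|\ge\frac\sigma2\,v_*^j. \tag{6.4}$$

On the other hand, the values of $f$ at the points $x_i+\Delta_ip_e$ lie in $[f_{k+N},f_k]$. The weights in Proposition 6.2(i) sum to zero, so we may subtract $f_{k+N}$ from each value. This gives

$$\Delta_i^j\,|G_j(x_i,\Delta_i)|\le2^\nu(f_k-f_{k+N}). \tag{6.5}$$

The points $x_i$ and $x_i+\Delta_iv_1$ lie in the same piece of $L$, so $\Delta_iv_*\le\delta\le1$. Therefore $(\Delta_iv_*)^j\ge(\Delta_iv_*)^\nu$. Also $\Delta_i\ge\theta_*^N\Delta_k$. Combining these facts with (6.4) and (6.5), we obtain

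$$f_k-f_{k+N}\ge\frac\sigma2\left(\frac{v_*\theta_*^N}{2}\right)^{\nu}\Delta_k^\nu.$$

This is the second alternative. ∎

### 6.2. The proof of Theorem 4.3

Let $B=(\lambda^*)^{N\nu}$ and $f_*=\min_Lf$. We always have $\Delta_{k+N}^\nu\le B\Delta_k^\nu$. So in both alternatives of Theorem 4.2,

$$\Delta_{k+N}^\nu\le\tfrac12\Delta_k^\nu+\frac{B}{c_{4.2}}(f_k-f_{k+N}).$$

Sum over $0\le k\le T$. The differences $f_k-f_{k+N}$ sum to at most $N(f_0-f_*)$, and $\sum_{k<N}\Delta_k^\nu\le NB\Delta_0^\nu$. Rearranging and letting $T\to\infty$ gives

$$\sum_{k=0}^\infty\Delta_k^\nu\le S:=2NB\left(\Delta_0^\nu+\frac{f_0-f_*}{c_{4.2}}\right).$$

Now suppose $\|q_k\|>\eta$ for all $k<T$. By Proposition 5.2, each unsuccessful iteration $k<T$ has $\Delta_k>\eta/\kappa$. Only unsuccessful iterations reduce the step, so $\Delta_k\ge\min(\Delta_0,\theta_*\eta/\kappa)$ for all $k\le T$. Since $\eta\le1$, it follows that

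$$T\le S\,\max(1/\Delta_0,\ \kappa/\theta_*)^\nu\,\eta^{-\nu}. \qquad ∎$$

### 6.3. The proof of Theorem 4.4

The map $q$ is Lipschitz on $X$, so $\|q_{k+1}-q_k\|\le C_0\Delta_k$ for some $C_0$.

Suppose first that the method is expanding. The use of expansion to control all the iterates is known for methods that enforce sufficient decrease [6]. Let

$$C=\max\bigl(\|q_0\|/\Delta_0,\ \ \kappa/\theta_*,\ \ C_0/(\lambda_*-1)\bigr).$$

We show by induction that $\|q_k\|\le C\Delta_k$. After a failure, Proposition 5.2 gives $\|q_{k+1}\|=\|q_k\|<\kappa\Delta_k\le C\Delta_{k+1}$. After a success,

$$\|q_{k+1}\|\le(C+C_0)\Delta_k\le C\lambda_*\Delta_k\le C\Delta_{k+1}.$$

Theorem 4.3 now gives $\sum_k\|q_k\|^\nu<\infty$.

Suppose instead that the method polls completely. By Proposition 5.2, for each $k$ either $\|q_k\|<\kappa\Delta_k$ or $\Delta_k\|q_k\|\le\kappa(f_k-f_{k+1})$. Since $\|q_k\|$ is bounded and $\sum_k\Delta_k^\nu<\infty$, we obtain $\sum_k\Delta_k\|q_k\|^{\nu-1}<\infty$. Consequently

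$$\bigl|\,\|q_{k+1}\|^\nu-\|q_k\|^\nu\bigr|\le\nu C_0\Delta_k\bigl(\|q_k\|+C_0\Delta_k\bigr)^{\nu-1}$$

is summable, and $\|q_k\|$ converges. Because $\Delta_k\to0$, there are infinitely many failures. Along these, $\|q_k\|<\kappa\Delta_k\to0$. So the limit is zero.

In either case, continuity of $q$ shows that every limit point is a KKT point. The iterates are bounded and $\|x_{k+1}-x_k\|\to0$, so their set of limit points is connected. If it is finite, it is a single point. ∎

### 6.4. The proof of Theorem 4.5

Repeat the construction of Section 6.1 with $P=1$ and with the sphere divided into pieces of diameter at most $1$. Then $N$ and $\mathcal H$ do not depend on $f$.

Consider any tuple $(h_1,\dots,h_\nu)\in\mathcal H^\nu$ whose directions $v_l/\|v_l\|$ lie in one piece. If $f$ is a polynomial of degree $\nu$, then $D^\nu f$ is constant. By Proposition 6.2(ii), $G_\nu$ is independent of $(x,t)$ and is a linear functional of the leading form of $f$. This functional is not zero: all $v_1^Tv_l$ are positive, so it is positive on the form $(v_1^Ty)^\nu$.

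Let $\mathcal E$ be the union of the kernels of these finitely many functionals. If the leading form of $f$ is outside $\mathcal E$, then $|G_\nu|$ has a positive lower bound over all the tuples. This bound replaces (6.4). Together with (6.5) for $j=\nu$ and the inequality $\Delta_i\ge\theta_*^N\Delta_k$, it gives Theorem 4.2. Sections 6.2 and 6.3 make no other use of Hypothesis 2. ∎

### 6.5. The proof of Proposition 4.1

For part 1, a polynomial in one variable of degree at most $\nu$ is constant if its first $\nu$ derivatives vanish at a point.

For part 2, let $Z_j$ be the set of pairs $(x,u)$, with $x\in S$ and $\|u\|=1$, at which the first $j$ directional derivatives vanish. These sets are compact and nested. A point in all of them would give, by analyticity, a line meeting $S$ on which $f$ is constant. So some $Z_j$ is empty.

For part 3, let $\mathcal P$ be the space of polynomials of degree at most $2n$. Consider the map

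$$(x,u,p)\mapsto\bigl(D^j(f+p)(x)[u,\dots,u]\bigr)_{j=1}^{2n},\qquad x\in\mathbf R^n,\ \|u\|=1,\ p\in\mathcal P.$$

It is $C^1$, and its derivative with respect to $p$ is onto. Its zero set is therefore a $C^1$ manifold of dimension $(2n-1)+\dim\mathcal P-2n<\dim\mathcal P$. The projection of this manifold to $\mathcal P$ has measure zero. ∎

## 7. Comments on the exponent and the hypotheses

### 7.1. The proof of Theorem 4.6

We make the search count down through the digits of a long number. Name the $2p+6$ variables $z,r_1,r_2,y',y_0,\dots,y_p,w_0,\dots,w_p$, and let

$$f=(z-\eta)^2+(r_1^\nu+r_2^\nu-r_1r_2)+(y'-y_0^2)^2+\sum_{i=1}^py_i^\nu+\sum_{i=0}^p\bigl(w_i^\nu+\beta_iw_iy_i\bigr).$$

The family is obtained by letting $\eta,\beta_0,\dots,\beta_p$ range over $[0,1]$.

No member is constant on a line. If some $r_i$, $y_i$, or $w_i$ varies along the line, the even powers sum to a polynomial of degree at least $4$, which the bilinear terms cannot cancel. If only $z$ and $y'$ vary, the restriction has degree $2$. By Proposition 4.1, every member has type at most $\nu$.

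Given a small $\eta$, let $\Delta$ be the power of $2$ with $2\eta\le\Delta<4\eta$. Let $R$ be the largest integer with

$$4R^\nu(8R)^p\le\Delta^{2-\nu}. \tag{7.1}$$

We take $\eta$ so small that $R\ge1$, $\Delta\le1/32$, and $(p+1)\Delta^\nu<\Delta/8$. Put

$$\beta_i=(8R)^{-i},\qquad R_0=\frac1{32\Delta},\qquad R_1=\dots=R_p=R.$$

The core pattern consists of the coordinate vectors and their negatives. In the part of the run described below, $z$ stays at $0$. The $z$-component of $q_k$ is then $2\eta$, so $\|q_k\|>\eta$.

*Reducing the step.* At the origin, no coordinate step of length at least $2\eta$ lowers $f$. The method polls only the core pattern, and fails, until the step length is $\Delta$.

*Starting the count.* On the diagonal $r_1=r_2=r$, the second term of $f$ is $2r^\nu-r^2$. Its derivative is at most $-r$ on $[0,1/4]$. So raising $r$ by $\Delta$ within this interval lowers that term, and lowers it by at least $\Delta/8$ once $r\ge1/8$.

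The method raises $r$ to $1/8$ in steps of $\Delta$. It then raises $r$ once more while setting every $w_i=\Delta$. This last step succeeds because $(p+1)\Delta^\nu<\Delta/8$.

*Counting.* From now on $w_i=\pm\Delta$, each $y_i$ is a multiple of $\Delta$ with $|y_i|\le R_i\Delta$, and $y'$ is a multiple of $\Delta$ nearest to $y_0^2$. Define the digits

$$t_i=w_iy_i/\Delta^2\in\{-R_i,\dots,R_i\}.$$

Suppose some digit is above its minimum, and let $i$ be the largest index for which this is so. In one step the method moves $y_i$ by $\Delta$ so as to lower $t_i$ by one, adjusts $y'$ if $i=0$, and reverses the sign of $w_l$ for all $l>i$. The reversals reset the later digits from $-R$ to $R$. The effect on $f$ has three parts.

- Lowering $t_i$ subtracts $\beta_i\Delta^2$.
- The resets add $2R\Delta^2\sum_{l>i}\beta_l\le\frac27\beta_i\Delta^2$. The terms $w_l^\nu$ do not change, since $\nu$ is even.
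- If $i=0$, the term $(y'-y_0^2)^2$ grows by at most $\Delta^2/4$. If $i\ge1$, the term $y_i^\nu$ grows by at most $(R\Delta)^\nu\le\beta_p\Delta^2/4$, by (7.1). In both cases the growth is at most $\beta_i\Delta^2/4$.

Since $\frac27+\frac14<1$, the step is successful.

If every digit is at its minimum and $r<1/4$, the method reverses all the $w_i$ and raises $r$ by $\Delta$. The change in $f$ is at most

$$2R_0\Delta^2+\tfrac27\Delta^2-\tfrac18\Delta=\tfrac27\Delta^2-\tfrac1{16}\Delta<0.$$

All these points are feasible, since $R\Delta\le1$ by (7.1). All the steps lie in $\Delta\mathcal D$. For $y'$ this holds because $y_0^2$ changes by at most $\Delta/16$ in one step.

There are $1/(8\Delta)-1\ge1/(16\Delta)$ complete countdowns, and each visits $\prod_i(2R_i+1)\ge R^p/(16\Delta)$ points. By the choice of $R$, it is at least a constant multiple of $\Delta^{-(\nu-2)/(p+\nu)}$. The number of iterations is therefore at least a constant multiple of $\Delta^{-a}$, where

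$$a=2+\frac{(\nu-2)p}{p+\nu}=\nu-\frac{\nu(\nu-2)}{p+\nu}.$$

Since $\Delta<4\eta$, the theorem follows. ∎

This run uses the freedom allowed in Section 3.2. We do not claim the same lower bound for expanding methods or for complete polling.

### 7.2. Objectives that are constant on a line

Linear constraints can make a level set compact even though $f$ is constant on a line through it. Our conclusions can then fail for a polynomial. The following example is in the spirit of those in [1].

**Proposition 7.1.** *Let*

$$f(x,y,z)=z^2(2+xz)+y\bigl(y-x(1-x)\bigr),\qquad\Omega=[0,1]\times[0,1]\times[-1,1].$$

*Apply coordinate search, doubling the step after a success and halving it after a failure. Start at $(0,0,-1/12)$ with $\Delta_0=1/2$. For every polling order, $\limsup_k\Delta_k=1$, and $(1/2,0,0)$ is a limit point that is not a KKT point.*

*Proof.* On $\Omega$ we have $1\le2+xz\le3$. At a point with $y=0$ and $z\ne0$, the feasible steps of length $\Delta$ behave as follows.

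- A step in $x$ lowers $f$ exactly when its sign is opposite to that of $z$.
- No step in $y$ lowers $f$ if $\Delta\ge\min(x,1-x)$.
- No step in $z$ lowers $f$ if $\Delta\ge3|z|$. If $\Delta=3|z|/2$, the step to $-z/2$ lowers $f$ and the opposite step does not.

Suppose the iterate is $(0,0,-\delta/6)$ and $\Delta=\delta$, where $\delta\le1/2$ is a power of $2$. Successive successes lead through $x=(2^j-1)\delta$, $\Delta=2^j\delta$, until $x=1-\delta$ and $\Delta=1$. Failures then reduce the step to $\delta$, and one success gives $x=1$. The steps $2\delta$, $\delta$, and $\delta/2$ fail. The step $\delta/4$ moves $z$ to $\delta/12$ and leaves $\Delta=\delta/2$.

Throughout this stage $\Delta\ge\min(x,1-x)$, and at most one trial step lowers $f$. So the polling order is irrelevant. The next stage is the mirror image of this one, with $\delta/2$ in place of $\delta$, and the stages alternate forever.

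Every stage reaches $\Delta=1$, and every left-to-right stage visits $(1/2-\delta,0,-\delta/6)$. These points tend to $(1/2,0,0)$. There $\partial f/\partial y=-1/4$, and increasing $y$ is feasible. ∎

This method is expanding and polls completely. By Proposition 4.1 and Theorem 4.4, such a method admits no analytic example of this kind that is unconstrained and has a compact level set.

### 7.3. Infinitely many directions

The finiteness of $\mathcal D$ is also needed. Let $f(x)=\|x\|^2$ in the plane, and allow every unit vector as a direction. Steps of length $1$ can pass from the circle of radius $1+2^{-k}$ to the circle of radius $1+2^{-k-1}$. Every iteration is then successful, yet the iterates stay away from the only stationary point.

This is where linearity of the constraints matters. The proof of Theorem 4.2 uses only the finiteness of the set of moves, and for a polyhedron a finite set of directions suffices to detect feasible descent.

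## 8. Conclusions

For smooth objectives of finite type with a compact feasible level set, a pattern search with finitely many moves obtains sufficient decrease without testing for it. This gives $\Delta_k\to0$ and an $O(\eta^{-\nu})$ complexity bound, with no lattice and no rationality assumption. With expansion or complete polling, it also gives stationarity of all limit points.

Two quantitative questions remain open. Our block length $N$ is an iterated exponential, and we do not know its true size. We also do not know the best complexity exponent for expanding methods or for complete polling.

## 9. Appendix: a result on the geometry of polyhedra

**Proposition 9.1.** *There are $r_{9.1}>0$ and $c_{9.1}>0$, depending only on $A$ and $b$, such that for all $x\in\Omega$, $0\le\varepsilon\le r_{9.1}$, and $w\in\mathbf R^n$,*

$$\|P_\Omega(x+w)-x\|\le\|P_{K^\circ(x,\varepsilon)}w\|+c_{9.1}\varepsilon.$$

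*Proof.* For a set $I$ of constraint indices, let $F_I=\{y\in\Omega: a_i^Ty=b_i\text{ for } i\in I\}$. If $F_I$ is empty, then

$$\min_{y\in\Omega}\ \max_{i\in I}\ (b_i-a_i^Ty)>0,$$

because a feasible linear program that is bounded below attains its minimum. Choose $r_{9.1}>0$ below all of these finitely many values.

Let $I$ index the constraints whose slack at $x$ is at most $\varepsilon$. By the choice of $r_{9.1}$, the set $F_I$ is nonempty. Hoffman's theorem [9] says that the distance from a point to a nonempty polyhedron is at most a constant, depending only on the defining matrix, times the largest constraint violation. There are finitely many sets $I$. So there are a constant $H>0$, depending only on $A$, and a point $\bar x\in F_I$ with $\|\bar x-x\|\le H\varepsilon$.

Write $K=K(x,\varepsilon)$. This cone is contained in the normal cone to $\Omega$ at $\bar x$, so $P_\Omega(\bar x+P_Kw)=\bar x$. Since $w=P_Kw+P_{K^\circ}w$ and $P_\Omega$ is nonexpansive,

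$$\|P_\Omega(x+w)-\bar x\|\le\|x-\bar x\|+\|P_{K^\circ}w\|.$$

The result follows with $c_{9.1}=2H$. ∎
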